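\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm,enumitem,natbib,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[Gaussian Equivalence of Sparse Generalized Linear Models]{Gaussian Equivalence of Sparse Generalized Linear Models: Sharp Thresholds for Non-random and Random Designs}
\author{Claude}
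\date{Autonomous unpublished manuscript}
\keywords{asymptotic equivalence, GLM, Lasso, Le Cam distance, log-concave design, Pearson residuals.}

\begin{abstract}
Inference with the Lasso in a generalized linear model (GLM) is often carried out in a linear model built from Pearson residuals. Pearson's Residual Bootstrap is one example. We determine when such a replacement is legitimate in high dimension. Our criterion is the Le Cam distance between a GLM with $n$ observations, $p$ covariates and $s$ non-zero coefficients, and the Gaussian regression with the same Fisher information. For random covariates with a log-concave distribution, the distance is $O(s\log(ep/s)/\sqrt n)$, with no condition on the covariance matrix or on the smallest non-zero coefficient. This is the exact order in logistic, probit, Poisson and gamma regression with isotropic covariates and $p\ge n^{1+\epsilon}$. For non-random designs with balanced leverages, the worst-case distance has the exact order $\min\{1,\sqrt{sp/n}\,\log(ep/s)\}$. For typical non-random designs with $p\geq 2n$, equivalence fails even when $s=1$. Thus, for $p\gg n$, it is the randomness of the covariates that makes a sparse GLM Gaussian. As an application, we obtain a Bootstrap approximation in total variation for all $p$ coordinates of a randomized Lasso estimator.
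\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The generalized linear model (GLM) of \citet{nelder1972} treats binary, count and positive responses within one regression framework. Given covariates $\bx_1,\dots,\bx_n\in\R^p$, the responses $y_1,\dots,y_n$ are independent, and $y_i$ has density $f_{\bx_i^\top\bb}$ with respect to a fixed measure, where
\[
f_\eta(y)=\exp\{yh(\eta)-b(h(\eta))\}.
\]
The function $b$ determines the response family and $h$ determines the link. Put
\[
\mu(\eta)=b'(h(\eta)),\qquad w(\eta)=h'(\eta)\sqrt{b''(h(\eta))},\qquad \Gamma(\eta)=\int_0^\eta w(t)\,dt .
\]
Then $\mu$ is the mean, $w^2$ is the Fisher information for $\eta$, and $\Gamma$ is the variance stabilizing scale. Table \ref{tab1} lists the standard cases.

\begin{table}[ht]
\centering
\caption{Standard sub-models ($\alpha$ is the known gamma shape parameter)}\label{tab1}
\begin{tabular}{lccc}
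\toprule
Regression type & $\mu(\eta)$ & $w(\eta)^2$ & $\Gamma(\eta)$\\
\midrule
Linear & $\eta$ & $1$ & $\eta$\\
Logistic & $e^\eta/(1+e^\eta)$ & $\mu(1-\mu)$ & $2\arcsin\sqrt{\mu}-\pi/2$\\
Probit & $\Phi(\eta)$ & $\Phi'(\eta)^2/\{\mu(1-\mu)\}$ & $2\arcsin\sqrt{\mu}-\pi/2$\\
Poisson & $e^\eta$ & $e^\eta$ & $2(e^{\eta/2}-1)$\\
Gamma & $e^\eta$ & $\alpha$ & $\sqrt\alpha\,\eta$\\
\bottomrule
\end{tabular}
\end{table}

When $\bb$ is sparse, it is usually estimated by the Lasso \citep{tibshirani1996}. Most of what is known about inference with the Lasso concerns linear regression, and one would like to carry it over to every sub-model of GLM. \citet{choudhury2024} did so for the Bootstrap when $p$ is fixed. Their Pearson's Residual Bootstrap (PRB), which builds on \citet{moulton1991}, replaces the GLM by a homoscedastic linear regression. Its design matrix is
\begin{equation}\label{eq:G}
\check G=\diag\{w(\bx_i^\top\check\bb)\}\,X ,
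\end{equation}
where $X$ has rows $\bx_i^\top$ and $\check\bb$ is a pilot estimator, and its errors are resampled Pearson residuals. They proved consistency for non-random designs, and they expected the method to break down for random ones.

In this paper we study the premise behind that construction. For which designs, dimensions and sparsity levels is a GLM the same statistical problem as such a regression? The matrix \eqref{eq:G} is the derivative at $\check\bb$ of the mean vector in the Gaussian regression
\begin{equation}\label{eq:gauss}
z_i=\Gamma(\bx_i^\top\bb)+g_i,\qquad g_1,\dots,g_n\ \text{independent } N(0,1).
\end{equation}
So \eqref{eq:gauss} is the pilot-free form of the Pearson linear model with normal errors. We compare it with the GLM in Le Cam's distance $\Delta$, over vectors $\bb$ with at most $s$ non-zero entries. When $\Delta$ is small, each test, confidence set, selection rule or resampling method for one model has a counterpart for the other with nearly the same distribution, uniformly in $\bb$.

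The answer depends strongly on whether the design is random.
\begin{itemize}[leftmargin=2em]
\item \emph{Non-random design.} The largest value of $\Delta$ over designs with leverages at most $2p/n$ has the exact order $\min\{1,\sqrt{sp/n}\,\log(ep/s)\}$, for every non-Gaussian family (Theorem \ref{thm:fixed}). For typical designs with $p\ge2n$, the distance stays away from zero even if $s=1$ (Theorem \ref{thm:fail}).
\item \emph{Random design.} For log-concave covariates, $\Delta\le Cs\log(ep/s)/\sqrt n$. This is the exact order for the four non-Gaussian models of Table \ref{tab1} when the covariates are isotropic and $p\ge n^{1+\epsilon}$. Equivalence then holds if and only if $s\log p=o(\sqrt n)$ (Theorem \ref{thm:random}).
\end{itemize}
In high dimension, therefore, the random design is the favorable case for the Pearson linear model. The same data can be equivalent to Gaussian regression unconditionally and fail to be so given the covariates. We also show that, for random designs, there is an estimator whose joint law in all $p\gg n$ coordinates is Gaussian up to a vanishing total variation error. The thresholded Bootstrap for the associated Lasso is consistent in total variation (Theorem \ref{thm:boot}).

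The main difficulty is to couple the score vector with a Gaussian vector. The usual tool is the Hungarian construction, which needs ordered design points and a smooth regression function. Neither is available here. Moreover, the coupling has to stay accurate under alternatives that are not contiguous to the pilot. We move the score to its Gaussian counterpart along a flow and measure the speed of the square root of the likelihood ratio (Lemma \ref{lem:flow}). This speed involves only one direction of the velocity, so the dimension does not enter directly. For non-random designs we bound it with exchangeable pairs (Lemma \ref{lem:small}). For random designs the summands of the score have length of order $\sqrt{p/n}$, and that argument alone is useless. We first condition on the fitted values and residuals, and use the Poincar\'e inequality on hyperplane sections of the covariate law (Lemma \ref{lem:localrandom}).

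We end this section with the related literature. The closest results are those of \citet{grama1998,grama2002}. They proved that a nonparametric GLM is asymptotically equivalent to the variance stabilized Gaussian regression, for an equispaced univariate design and H\"older smoothness above $1/2$. \citet{carter2002} treated multinomial experiments of growing dimension, and \citet{ray2018} found matching rates for density estimation. \citet{lou2025} transform Gaussian data into data from other models at a polylogarithmic cost in variance. None of these gives the Le Cam distance for a GLM with a general design matrix.

For the Lasso in linear regression with fixed $p$, \citet{knight2000} found the limit law and \citet{chatterjee2011} introduced the thresholded Bootstrap. \citet{taylor2018} and \citet{shen2026} use the linearized GLM for post-selection inference, with asymptotics in fixed dimension. \citet{choudhury2026} proved Gaussian and Bootstrap approximations over convex sets for $p=o(n^{2/5})$. For $p\gg n$ they approximate the law of the active coordinates of the Lasso under an irrepresentable condition. Our threshold $s\log p=o(\sqrt n)$ is the condition familiar from inference on single coordinates \citep{vandegeer2014}.

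Several ideas in the proofs are borrowed. Coupling likelihood ratios is due to \citet{lecam1986}, and passing from local to global equivalence by sample splitting is due to \citet{nussbaum1996}. Gaussian interpolation was used to bound Wasserstein distances by \citet{otto2000} and \citet{ledoux2015}. The expansion in Lemma \ref{lem:small} adapts \citet{bonis2020}, and the Stein vector in Lemma \ref{lem:localrandom} is constructed as in \citet{courtade2019}. The sparse prior in the lower bound for random designs is that of \citet{ingster2010}.

Section \ref{sec:cond} states the regularity conditions, and Section \ref{sec:exp} defines the experiments. Sections \ref{sec:fixed} and \ref{sec:random} contain the main results for non-random and random designs. Section \ref{sec:boot} gives the application to the Bootstrap. The lemmas are proved in Appendix \ref{app:A} and the theorems in Appendix \ref{app:B}.

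\section{Regularity Conditions}\label{sec:cond}
We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of a matrix. For a vector, $\|\cdot\|_q$ is the $\ell_q$ norm and $\|\cdot\|_0$ is the number of non-zero entries. Throughout, $B>0$ is fixed, $1\le s\le p$, and
\[
l=\log(ep/s),\qquad\text{so that}\qquad sl\ge\log(ep).
\]
Let $\psi(\eta,y)=h'(\eta)\{y-\mu(\eta)\}$ be the score, and let $\psi'$ be its derivative in $\eta$. All results assume the following.
\begin{enumerate}[label=(C.\arabic*)]
\item The function $h$ is twice continuously differentiable on $\R$ and $h'>0$. Its values lie in the interior of the natural parameter space, where $b''>0$.
\end{enumerate}
For a non-random design we add one condition.
\begin{enumerate}[label=(C.\arabic*),start=2]
\item The parameter set is $\cB=\{\bb:\|\bb\|_0\le s,\ \max_i|\bx_i^\top\bb|\le B\}$.
\end{enumerate}
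The design then enters only through its maximal leverage $\kappa(X)$, the largest diagonal entry of the orthogonal projection onto the column space of $X$. For a random design we replace (C.2) by the following.
\begin{enumerate}[label=(D.\arabic*)]
\item The $\bx_i$ are independent copies of a vector $\bx$ with a log-concave density, mean zero and covariance $\Sigma$. The parameter set is $\cB=\{\bb:\|\bb\|_0\le s,\ \bb^\top\Sigma\bb\le B^2\}$.
\item For each integer $q\ge1$ there is a constant $K_q$ with $\sup_{\bb\in\cB}\E M_q(|\bx^\top\bb|)\le K_q$, where
\[
M_q(t)=\sup_{|\eta|,|\eta'|\le t}\ \E_{y\sim f_\eta}\big\{|\psi(\eta',y)|+|\psi'(\eta',y)|\big\}^q .
\]
\end{enumerate}
The letters $c,C$ denote positive constants that depend only on the sub-model, on $B$ and on the $K_q$. A random variable is called \emph{moderate} if each of its moments is bounded by such a constant.

Condition (C.1) does not require a concave log-likelihood. Condition (D.1) covers all non-degenerate centered Gaussian laws, uniform laws on centered convex bodies, and many dependent and skewed laws. There is no restricted eigenvalue condition, no irrepresentable condition and no lower bound on the non-zero coefficients. Condition (D.2) is a moment condition, which we now check in the standard cases.

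\medskip
\noindent\textbf{Example 1 (Linear, logistic and probit regression).} Here $M_q(t)$ grows at most polynomially. Linear functions of a log-concave vector have exponential tails, so (D.2) follows from (D.1).

\smallskip
\noindent\textbf{Example 2 (Poisson regression).} Here $\psi=y-e^\eta$ and $M_q(t)=O(e^{qt})$. So (D.2) holds if the variables $\bx^\top\bb$, $\bb\in\cB$, are uniformly sub-Gaussian. This is the case for Gaussian covariates.

\smallskip
\noindent\textbf{Example 3 (Gamma regression).} Here $\psi=\alpha(ye^{-\eta}-1)$ and $M_q(t)=O(e^{2qt})$, so the same condition suffices. Since $\Gamma$ is linear, \eqref{eq:gauss} is ordinary linear regression in this case.

\section{Description of the Experiments}\label{sec:exp}
Let $\TV$ denote total variation distance. For experiments $\cE=\{P_{\bb}\}$ and $\cG=\{Q_{\bb}\}$ indexed by $\cB$, the deficiency and the Le Cam distance are
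\[
\delta(\cE,\cG)=\inf_K\sup_{\bb\in\cB}\TV(KP_{\bb},Q_{\bb}),\qquad \Delta(\cE,\cG)=\max\{\delta(\cE,\cG),\delta(\cG,\cE)\}.
\]
The infimum is over Markov kernels $K$, that is, randomized transformations of the data which do not involve $\bb$.

For a non-random design $X$, let $\cE_X$ be the experiment of observing $(y_i)_{i\le n}$. Let $\cG_X$ be that of observing $(z_i)_{i\le n}$ from \eqref{eq:gauss}. For a random design with a given law, let $\cE_n$ and $\cG_n$ be the experiments of observing $(\bx_i,y_i)_{i\le n}$ and $(\bx_i,z_i)_{i\le n}$. A kernel between $\cE_n$ and $\cG_n$ may alter the covariates as well as the responses. This freedom is the source of the difference between the two cases.

\begin{remark}\label{rem:self}
Model \eqref{eq:gauss} is itself a GLM, with $b(\theta)=\theta^2/2$ and $h=\Gamma$. It satisfies (C.1) and has the same function $w$ as the original model. It also inherits (D.2). Indeed, $w=2\|\partial_\eta\sqrt{f_\eta}\|_{L^2}$ and $\partial^2_\eta\sqrt{f_\eta}=(\psi'/2+\psi^2/4)\sqrt{f_\eta}$. Hence $w\le M_4(t)^{1/4}$ and $|w'|\le C\{1+M_4(t)\}^{1/2}$ on $[-t,t]$. The function $M_q$ of model \eqref{eq:gauss} is therefore at most a constant times $(1+t)^q\{1+M_4(t)\}^q$, and $M_4^k\le M_{4k}$ for all $k$. So every lemma about a general GLM applies to both experiments.
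\end{remark}

\section{Main Results for Non-random Designs}\label{sec:fixed}
We first show that equivalence fails when the design has many columns in general position. We then find the exact order of the distance in the worst case.

\subsection{Failure of equivalence when $p$ exceeds $n$}
Let $\cG_X^\sigma$ be the experiment \eqref{eq:gauss} with $g_i$ replaced by $\sigma g_i$.

\begin{theorem}\label{thm:fail}
Assume (C.1) and (C.2), with any $s\ge1$. Suppose that for each $n$, some $m=m_n$ columns of $X$ form a matrix $X_0$ such that
\begin{equation}\label{eq:wide}
X_0X_0^\top\succeq c_0mI_n\qquad\text{and}\qquad \sum_{i=1}^nx_{ij}^4\le C_0n\ \text{ for each column $j$ of }X_0,
\end{equation}
where $c_0,C_0>0$ are fixed.
\begin{enumerate}[label=(\alph*)]
\item If the response family is not Gaussian, then $\liminf_n\delta(\cE_X,\cG_X)>0$.
\item If the responses are bounded, then $\liminf_n\delta(\cE_X,\cG_X^\sigma)>0$ for every fixed $\sigma\ge1$.
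\end{enumerate}
\end{theorem}

If $X$ has independent standard normal entries and $p\ge2n$, its first $2n$ columns satisfy \eqref{eq:wide} with probability tending to one. For such a design, part (b) says that logistic data cannot be turned into Gaussian regression data even if we give up any fixed fraction of the information.

\subsection{The exact order of the distance}

\begin{theorem}\label{thm:fixed}
Assume (C.1) and (C.2).
\begin{enumerate}[label=(\alph*)]
\item For every design $X$,
\[
\Delta(\cE_X,\cG_X)\le C\sqrt{s\,\kappa(X)}\,\log(ep/s).
\]
\item Suppose that the response family is not Gaussian, that $\min(n,p)\ge C$ and that $2\le s\le p$. Then there is an $n\times p$ design with $\kappa(X)\le2p/n$ and
\[
\Delta(\cE_X,\cG_X)\ge c\min\big\{1,\sqrt{sp/n}\,\log(ep/s)\big\}.
\]
\end{enumerate}
\end{theorem}

Thus equivalence holds for all designs with $\kappa(X)\le2p/n$ if and only if $sp\log^2(ep/s)=o(n)$. Without sparsity this reads $p=o(\sqrt n)$. With bounded sparsity it reads $p=o(n/\log^2n)$. The local form of part (a), Lemma \ref{lem:localfixed}, compares the GLM directly with the linear model whose design is \eqref{eq:G}.

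\section{Main Results for Random Designs}\label{sec:random}
When the covariates are random, the factor $p$ disappears from the bound.

\begin{theorem}\label{thm:random}
Assume (C.1), (D.1) and (D.2).
\begin{enumerate}[label=(\alph*)]
\item For all $n$, $p$ and $s$,
\[
\Delta(\cE_n,\cG_n)\le C\,\frac{s\log(ep/s)}{\sqrt n}.
\]
\item Suppose that $\Sigma=I_p$, that $p\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, and that
\begin{equation}\label{eq:curv}
\E_{y\sim f_0}\{\psi(0,y)^2+\psi'(0,y)\}^2\ne w'(0)^2+2w(0)^4 .
\end{equation}
Then, with constants that may also depend on $\epsilon$, we have for $n\ge C$
\[
\Delta(\cE_n,\cG_n)\ge c\min\Big\{1,\frac{s\log p}{\sqrt n}\Big\}.
\]
\end{enumerate}
\end{theorem}

Condition \eqref{eq:curv} holds in the four non-Gaussian models of Table \ref{tab1}. Its two sides equal $0$ and $1/8$ in logistic regression, $0$ and $8/\pi^2$ in probit regression, $3$ and $9/4$ in Poisson regression, and $2\alpha^2+3\alpha$ and $2\alpha^2$ in gamma regression. The lower bound is not a worst-case statement. It holds for each isotropic covariate law that satisfies the conditions.

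\begin{remark}
Take logistic regression with standard normal covariates, $p=n^{2}$ and $s\le n^{0.49}$. Theorem \ref{thm:random} shows that the experiment is asymptotically Gaussian. Theorem \ref{thm:fail} shows that, for most realizations of the covariates, the conditional experiment is not.
\end{remark}

\begin{remark}
The lower bound has a simple cause. Coefficients that are too small to be located act together as a random effect, whose variance can be of order $s\log p/n$. A random effect of variance $n^{-1/2}$ is detectable from the marginal law of the responses. Condition \eqref{eq:curv} says that the two models carry different amounts of information about it.
\end{remark}

\section{Application to the Bootstrap}\label{sec:boot}
Assume (C.1), (D.1) and (D.2), and let $L(\bb)=\E\{w(\bx^\top\bb)^2\bx\bx^\top\}$ be the Fisher information. Let $0<\gamma\le1/2$ and $n\geq4$. We use $\lceil\gamma n\rceil$ observations for a pilot $\check\bb$ and put $F=(n-\lceil\gamma n\rceil)L(\check\bb)$. This is the expected Gram matrix of the design \eqref{eq:G} on the remaining observations. Given an estimator $\bar\bb$ and a non-random $\lambda\ge0$, define the Lasso
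\begin{equation}\label{eq:lasso}
\hat\bb=\operatorname*{Argmin}_{t\in\R^p}\Big\{\tfrac12(t-\bar\bb)^\top F(t-\bar\bb)+\lambda\|t\|_1\Big\}.
\end{equation}
Following \citet{chatterjee2011}, threshold it by setting $\tilde\beta_j=\hat\beta_j1\{|\hat\beta_j|>a_n\}$, where
\[
a_n=2\Big\{\log(np)\max_j(F^{-1})_{jj}\Big\}^{1/2}+\lambda\max_j\sum_k|(F^{-1})_{jk}| .
\]
The Bootstrap estimator $\hat\bb^*$ is \eqref{eq:lasso} with $\bar\bb$ replaced by $\tilde\bb+F^{-1/2}e^*$, where $e^*\sim N(0,I_p)$.

\begin{theorem}\label{thm:boot}
There are a pilot $\check\bb$ and a randomized estimator $\bar\bb$ such that, for all $\bb\in\cB$,
\[
\E\,\TV\big(\mathcal L(\bar\bb\mid\check\bb),\,N(\bb,F^{-1})\big)\le C\,\frac{s\log(ep/s)}{\gamma\sqrt n},
\]
\[
\E\,\TV\big(\mathcal L(\hat\bb^*-\tilde\bb\mid\check\bb,\bar\bb),\,\mathcal L(\hat\bb-\bb\mid\check\bb)\big)\le C\,\frac{s\log(ep/s)}{\gamma\sqrt n}+\PP\Big(\min_{j:\beta_j\ne0}|\beta_j|\le2a_n\Big).
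\]
\end{theorem}

If $s\log(ep/s)=o(\sqrt n)$, we may let $\gamma\to0$ slowly, so that the pilot uses a vanishing share of the sample. The first bound then transfers every exact method for the Gaussian linear model to the GLM, uniformly in $\bb$. The second is a high-dimensional analogue of the PRB theorem of \citet{choudhury2024}. It allows random covariates, covers all Borel sets in $\R^p$, and does not require the Lasso to select the correct model.

\begin{remark}
The kernels in Theorems \ref{thm:random} and \ref{thm:boot} depend on the law of the covariates, and we do not claim that they can be computed quickly. Theorem \ref{thm:boot} concerns the estimator \eqref{eq:lasso}, not the penalized likelihood estimator itself.
\end{remark}

\appendix

\section{Proofs of Requisite Lemmas}\label{app:A}
Let $\varepsilon(\cdot)$ be a function of the parameter. We say that two experiments \emph{agree within $\varepsilon$} if there are kernels in both directions whose total variation error at each parameter value is at most the value of $\varepsilon$ there. Errors add under composition, and passing to a sufficient statistic costs nothing. Parameter values with $\varepsilon\ge1$ can be ignored.

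For a random vector $W$, let $\cT(W)$ be the experiment of observing $W$ under the tilted probability $e^{u^\top W}d\PP/\E e^{u^\top W}$, where $u$ ranges over a given set $\mathcal U$. If $W\sim N(0,L)$, this is the family $\{N(Lu,L)\}$. The first two lemmas are known results.

\begin{lemma}\label{lem:super}
Let $(\nu_\phi)_{0\le\phi\le\pi/2}$ be a weakly continuous family of probability measures on $\R^k$. Let $v$ be a Borel vector field with $\iint\|v_\phi\|^2d\nu_\phi\,d\phi<\infty$ and $\partial_\phi\nu_\phi+\operatorname{div}(v_\phi\nu_\phi)=0$ in the sense of distributions. Then there is a process with marginal laws $\nu_\phi$ whose paths are absolutely continuous integral curves of $v$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:super}]
See Theorem 8.2.1 of \citet{ambrosio2008}.
\end{proof}

\begin{lemma}\label{lem:lc}
The following hold with absolute constants.
\begin{enumerate}[label=(\roman*)]
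\item A log-concave density on $\R$ or $\R^2$ with mean zero and identity covariance is at most $Ce^{-c\|z\|}$ at the point $z$.
\item A log-concave vector $\zeta$ in $\R^p$ satisfies $\Var f(\zeta)\le C\log(ep)\,\|\Cov\zeta\|\,\E\|\nabla f(\zeta)\|^2$ for smooth $f$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lc}]
For (i) see \citet{kim2016}. Part (ii) is the main result of \citet{klartag2023}.
\end{proof}

We also use the standard facts that marginals, conditional laws on hyperplanes and exponential tilts of a log-concave law are log-concave.

\begin{lemma}\label{lem:flow}
Let $A,W,Z$ be square integrable random vectors in $\R^k$, and let $\omega$ be another random vector. Suppose that $\E\exp\{2(|u^\top A|+|u^\top W|+|u^\top Z|)\}<\infty$ for $u\in\mathcal U$. Put
\[
Y_\phi=A+W\cos\phi+Z\sin\phi,\qquad \dot Y_\phi=Z\cos\phi-W\sin\phi .
\]
Then $\cT(A+W)$ and $\cT(A+Z)$ agree within
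\[
\varepsilon(u)=\frac12\int_0^{\pi/2}\Big[\widetilde{\Var}\,\tilde\E\big(u^\top\dot Y_\phi\mid Y_\phi,\omega\big)\Big]^{1/2}d\phi ,
\]
where the tilde refers to the probability tilted by $\exp(u^\top Y_\phi)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
Let $v_\phi(Y_\phi,\omega)=\E(\dot Y_\phi\mid Y_\phi,\omega)$, in a jointly Borel version. Differentiating $\E f(Y_\phi,\omega)$ for a test function $f$ shows that the laws of $(Y_\phi,\omega)$ solve the continuity equation with field $(v_\phi,0)$. By Lemma \ref{lem:super}, there is a process $(\bar Y_\phi,\bar\omega)$ with the same marginal laws and $d\bar Y_\phi/d\phi=v_\phi(\bar Y_\phi,\bar\omega)$. This process does not depend on $u$.

Let $\Psi(\phi)=\log\E\exp(u^\top Y_\phi)$ and $S_\phi=\exp[\{u^\top\bar Y_\phi-\Psi(\phi)\}/2]$. Then
\[
\frac{dS_\phi}{d\phi}=\frac12\big\{u^\top v_\phi(\bar Y_\phi,\bar\omega)-\Psi'(\phi)\big\}S_\phi .
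\]
Tilting by a function of $Y_\phi$ leaves conditional expectations given $(Y_\phi,\omega)$ unchanged. Also $\Psi'(\phi)=\tilde\E\,u^\top\dot Y_\phi$. So the $L^2$ norm of $dS_\phi/d\phi$ is half of the integrand in the statement. Minkowski's inequality gives $\|S_{\pi/2}-S_0\|_{L^2}\le\varepsilon(u)$.

Use the conditional law of $\bar Y_{\pi/2}$ given $\bar Y_0$ as the kernel. Its output under $u$ is the law of $\bar Y_{\pi/2}$ under $S_0^2\,d\PP$. The target is the law of $\bar Y_{\pi/2}$ under $S_{\pi/2}^2\,d\PP$. Since $\E S_\phi^2=1$, their distance is at most $\frac12\E|S_0^2-S_{\pi/2}^2|\le\varepsilon(u)$. The reverse direction is symmetric.
\end{proof}

\begin{lemma}\label{lem:small}
Let $W=\sum_{i=1}^N\xi_i$, with independent summands in $\R^k$ that have finite fourth moments, and suppose that $\E e^{2|u^\top W|}<\infty$ for $u\in\mathcal U$. Let $\E_t$ and $\Cov_t$ refer to the probability tilted by $\exp(tu^\top W)$. Under it, let $\xi_i'$ be independent copies of the $\xi_i$ and put $D_i=\xi_i'-\xi_i$. Suppose that for all $u\in\mathcal U$ and $t\in[0,1]$,
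\[
\sum_i\E_tD_iD_i^\top\preceq C_0I,\qquad\sum_i\E_t\|D_i\|^2D_iD_i^\top\preceq\kappa I,\qquad\|\Cov_t(W)u-u\|\le\varsigma(u).
\]
Then $\cT(W)$ and $\{N(u,I)\}$ agree within $C\{\sqrt\kappa\,\|u\|+\varsigma(u)\}$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:small}]
Apply Lemma \ref{lem:flow} with $A=0$, a constant $\omega$ and an independent $Z\sim N(0,I)$. Fix $\phi\in(0,\pi/2)$ and write $t=\cos\phi$, $\sigma=\sin\phi$, $\tau=\sigma/t$ and $Y=tW+\sigma Z$. All expectations below are tilted by $\exp(u^\top Y)$. Then the $\xi_i$ have their laws under $\E_t$, and $\bar Z=Z-\sigma u$ is an independent standard normal vector. For bounded $f$,
\[
\Cov\{u^\top\dot Y,f(Y)\}=\E\Big[\Big(t\,u^\top\bar Z+\sigma\sum_iu^\top D_i\Big)f(Y)\Big].
\]
Put $\bar D_i=D_i1\{\|D_i\|\le\tau\}$. Interchanging $\xi_i$ and $\xi_i'$, and then shifting $\bar Z$ by $\bar D_i/\tau$, we get
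\[
\E[u^\top\bar D_if(Y)]=-\tfrac12\E\big[u^\top\bar D_i\{f(Y+t\bar D_i)-f(Y)\}\big]=-\tfrac12\E\big[u^\top\bar D_i(J_i-1)f(Y)\big],
\]
where $J_i=\exp\{\bar D_i^\top\bar Z/\tau-\|\bar D_i\|^2/(2\tau^2)\}$. So the covariance equals $\E[Hf(Y)]$, with
\[
H=t\,u^\top\bar Z+\sigma\sum_iu^\top(D_i-\bar D_i)-\frac\sigma2\sum_iu^\top\bar D_i(J_i-1).
\]
By duality, the integrand in Lemma \ref{lem:flow} is at most $\|H\|_{L^2}$.

Let $A_j=\sum_i(u^\top\bar D_i)\bar D_i^{\otimes j}$. The Hermite expansion in $\bar Z$ gives
\begin{equation}\label{eq:chaos}
\E H^2=\sigma^2\E\Big\{\sum_iu^\top(D_i-\bar D_i)\Big\}^2+t^2\E\|u-\tfrac12A_1\|^2+\frac{t^2}4\sum_{j\ge2}\frac{\E\|A_j\|^2}{j!\,\tau^{2j-2}},
\end{equation}
with Euclidean norms on the tensors. The $D_i$ are independent and symmetric. Hence the first term is at most $\sigma^2\tau^{-2}\kappa\|u\|^2\le\kappa\|u\|^2$. Also $\E\|A_j-\E A_j\|^2\le\tau^{2j-2}\kappa\|u\|^2$ for $j\ge1$, and $\E A_j=0$ for even $j$.

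It remains to bound the odd means. Put $\bar\kappa=\min(\kappa,C_0\tau^2)$. Since $\frac12\sum_i\E D_iD_i^\top=\Cov_t(W)$,
\[
\|u-\tfrac12\E A_1\|\le\varsigma(u)+\Big\|\sum_i\E D_iD_i^\top1\{\|D_i\|>\tau\}\Big\|\,\|u\|\le\varsigma(u)+\bar\kappa\tau^{-2}\|u\|.
\]
Let $\nu$ be the sum of the laws of the $\bar D_i$, so that $\int\|a\|^2aa^\top d\nu(a)\preceq\bar\kappa I$. For $j\ge3$,
\begin{align*}
\|\E A_j\|^2&\le\tau^{2j-6}\iint|u^\top a|\,|u^\top a'|\,\|a\|\,\|a'\|\,(a^\top a')^2\,d\nu(a)\,d\nu(a')\\
&\le\tau^{2j-6}\iint(u^\top a)^2\|a'\|^2(a^\top a')^2\,d\nu(a)\,d\nu(a')\le\tau^{2j-6}\bar\kappa^2\|u\|^2 .
\end{align*}
The second step uses $2xy\le x^2+y^2$ and symmetry. Substituting in \eqref{eq:chaos} and using $\tau\ge\phi$, we obtain
\[
\|H\|_{L^2}\le C\big\{\sqrt\kappa\|u\|+\varsigma(u)+\min(C_0,\kappa/\phi^2)\|u\|\big\}.
\]
Finally, $\int_0^\infty\min(C_0,\kappa/\phi^2)\,d\phi=2\sqrt{C_0\kappa}$.
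\end{proof}

\begin{lemma}\label{lem:localfixed}
Assume (C.1) and (C.2). Fix $\bb^0\in\cB$, and put $G=\diag\{w(\bx_i^\top\bb^0)\}X$ and $d=X(\bb-\bb^0)$. Then $\cE_X$ and the linear model $\{N(G\bb,I_n)\}$ agree within $C\{\sqrt{\kappa(X)}\,\|d\|+\|d\|_4^2\}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:localfixed}]
We may suppose that $\|d\|_4$ is below a small constant. Let the columns of $V$ be an orthonormal basis of the column space of $G$. Its rows satisfy $\|v_i\|^2\le C\kappa(X)$, because $w$ is bounded above and below on $[-B,B]$. Write $a=G(\bb-\bb^0)=Vu$, and let $e$ be the vector of Pearson residuals at $\bb^0$, that is,
\[
e_i=\{y_i-\mu(\bx_i^\top\bb^0)\}\big/\sqrt{b''(h(\bx_i^\top\bb^0))}.
\]
Tilting $P_{\bb^0}$ by $\exp(a^\top e)$ shifts the $i$th canonical parameter by $h'(\bx_i^\top\bb^0)d_i$. This differs by $O(d_i^2)$ from the shift under $P_{\bb}$. By Pinsker's inequality, the two laws are within $C\|d\|_4^2$.

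In the tilted family, $W=\sum_ie_iv_i$ is sufficient. Under $\E_t$, the $e_i$ have bounded fourth moments and variances $1+O(|a_i|)$. So Lemma \ref{lem:small} applies with $\kappa=C\kappa(X)$ and $\varsigma(u)=C\|a\|_4^2$. By sufficiency, $\{N(u,I)\}$ is equivalent to $\{N(Vu,I_n)\}$, which is a known translate of the linear model.
\end{proof}

\begin{lemma}\label{lem:localrandom}
Assume (C.1), (D.1) and (D.2). Fix $\bb^0\in\cB$ and put $u=\sqrt n\,\Sigma^{1/2}(\bb-\bb^0)$. Then $\cE_n$ and the family $N(\bb,\{nL(\bb^0)\}^{-1})$ agree within
\[
C\big\{\|u\|\sqrt{\log(ep)}+\|u\|^2\big\}/\sqrt n .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:localrandom}]
Sparsity plays no role here, so a linear change of coordinates lets us take $\Sigma=I$. We may suppose that $n\ge C$ and $\|u\|\le n^{1/4}$. Put $d=\bb-\bb^0=u/\sqrt n$. Unmarked expectations are under $\bb^0$, and we write $\psi=\psi(\bx^\top\bb^0,y)$.

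\emph{Step 1: sections of the covariate law.} Let $v_0$ be a unit vector such that $\bb^0$ is a multiple of $v_0$. Let $T=v_0^\top\bx$, with density $f_T$, and put $R=1+|\log f_T(T)|$. By Lemma \ref{lem:lc}(i), $f_T\le C$ and $\E f_T(T)^{-1/2}\le C$. So $R$ is moderate. The same lemma gives $|T|\le CR$. It also shows that, for a unit vector $v\perp v_0$, the conditional density of $v^\top\bx$ given $T$ is at most $Ce^{R-c|z|}$. Jensen's inequality now yields, almost surely,
\begin{equation}\label{eq:section}
\E\big\{\exp(c|v^\top\bx|/R)\mid T\big\}\le2\quad\text{for all unit vectors }v.
\end{equation}
In particular, $m=\E(\bx\mid T)$ satisfies $\|m\|\le CR$.

Write $L=L(\bb^0)=L_1+L_2$, with $L_1=\E(\psi^2mm^\top)$ and $L_2=\E\{\psi^2\Cov(\bx\mid T)\}$. We claim that
\begin{equation}\label{eq:L}
cI\preceq L\preceq CI,\qquad L_2\succeq cI\ \text{ on }v_0^\perp .
\end{equation}
The upper bound follows from (D.2). For the lower bounds, note that $\E(\psi^2\mid\bx)\ge c$ on the event $\{|T|\le2\}$, which has probability at least $3/4$. By Lemma \ref{lem:lc}(i), $\PP(|v^\top\bx|\le a)\le Ca$ for unit $v$ and $a>0$. Likewise $\PP(|T|\le2,\ |v^\top(\bx-m)|\le a)\le Ca$ for unit $v\perp v_0$. Taking $a$ small proves \eqref{eq:L}.

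\emph{Step 2: passage to an exponential family.} Let $r=\psi\,1\{|\psi|R\le n^{1/8}\}$ and $\varrho=|r|R$. Then $\varrho$ is moderate and $\varrho\|d\|\le n^{-1/8}$. For each fixed $q$, we have $\|r-\psi\|_{L^q}\le C/n$.

Compare the law of one observation under $\bb$ with its law under $\bb^0$ tilted by $\exp(r\,d^\top\bx)$. Relative to the law under $\bb^0$, both square-root densities equal
\[
1+\tfrac12\psi\,d^\top\bx+O_{L^2}(\|d\|^2+\|d\|/n).
\]
For the first law, this follows from Taylor's formula for $\eta\mapsto\sqrt{f_\eta}$ in $L^2$ and from (D.2). For the second, it follows by expanding the exponential, since $\E e^{8|rd^\top\bx|}\le2$ by \eqref{eq:section} and $|\E\,rd^\top\bx|\le C\|d\|/n$. The $n$-fold products are therefore within $C(\|u\|^2/\sqrt n+\|u\|/n)$ in total variation.

In the tilted family, a sufficient statistic is
\[
\frac1{\sqrt n}\sum_ir_i\bx_i=A+W,\qquad A=\frac1{\sqrt n}\sum_ir_im_i,\quad W=\frac1{\sqrt n}\sum_i\zeta_i,\quad\zeta_i=r_i(\bx_i-m_i).
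\]

\emph{Step 3: replacing $W$.} Apply Lemma \ref{lem:flow} with $\omega=(T_i,r_i)_{i\le n}$ and an independent $Z\sim N(0,L_2)$. Fix $\phi\in(0,\pi/2)$, write $t=\cos\phi$ and $\sigma=\sin\phi$, and drop the subscript of $Y_\phi$.

The response depends on $\bx$ only through $T$. So the law of $\bx_i$ given $\omega$ is its law given $T_i$. Under the tilt, the observations remain independent and identically distributed, and $\bar Z=Z-\sigma L_2u$ is an independent $N(0,L_2)$ vector. Given $\omega$, the $\zeta_i$ are independent log-concave vectors in $v_0^\perp$, tilted by $\exp(t\,d^\top\zeta_i)$. Let $\tilde\Sigma_i$ be their tilted conditional covariances. Expanding the exponential weight with the help of \eqref{eq:section} and $\varrho_i\|d\|\le n^{-1/8}$ gives
\[
|\tilde\E(d^\top\zeta_i\mid\omega)|\le C\varrho_i^2\|d\|^2,\qquad\|\tilde\Sigma_i\|\le C\varrho_i^2,\qquad\|\tilde\Sigma_i-r_i^2\Cov(\bx_i\mid T_i)\|\le C\varrho_i^3\|d\|.
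\]
It also shows that the tilted law of $(T_i,r_i)$ has density $1+O\{(1+\varrho_i)\|d\|\}$ relative to the original law. Hence $\varrho_i$ remains moderate, and
\begin{equation}\label{eq:bias}
\|\tilde\E\tilde\Sigma_i-L_2\|\le C(\|d\|+1/n).
\end{equation}

Split the variance in Lemma \ref{lem:flow} according to $\omega$. The variance of the conditional mean is
\begin{equation}\label{eq:between}
\widetilde{\Var}\,\tilde\E(u^\top\dot Y\mid\omega)=\sigma^2\sum_i\widetilde{\Var}\,\tilde\E(d^\top\zeta_i\mid\omega)\le Cn\|d\|^4=C\|u\|^4/n .
\end{equation}

For the other part, fix $\omega$ and work under the tilted conditional law. By Lemma \ref{lem:lc}(ii), for smooth $f$ with bounded gradient,
\[
|\Cov\{u^\top\zeta_i,f(\zeta_i)\}|\le C\sqrt{\log(ep)}\,\varrho_i^2\|u\|\,\{\E\|\nabla f(\zeta_i)\|^2\}^{1/2},
\]
where the gradient is taken in $v_0^\perp$. The Riesz representation theorem gives a vector $\tau_i=\tau_i(\zeta_i)\in v_0^\perp$ with
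\[
\Cov\{u^\top\zeta_i,f(\zeta_i)\}=\E\,\tau_i^\top\nabla f(\zeta_i),\qquad\E\|\tau_i\|^2\le C\log(ep)\varrho_i^4\|u\|^2 .
\]
Taking $f$ linear shows that $\E\tau_i=\tilde\Sigma_iu$. Put $\bar\tau=n^{-1}\sum_i\tau_i$. This identity and Gaussian integration by parts give, for smooth compactly supported $f$,
\[
\Cov\{u^\top\dot Y,f(Y)\}=t\sigma\,\E\big[(L_2u-\bar\tau)^\top\nabla f(Y)\big]=t\,\E\big[(L_2u-\bar\tau)^\top L_2^{-1}\bar Z\,f(Y)\big],
\]
where $L_2$ is inverted on $v_0^\perp$. By duality, \eqref{eq:L} and the independence of the $\tau_i$, the conditional variance of $\tilde\E(u^\top\dot Y\mid Y,\omega)$ given $\omega$ is at most
\[
C\Big\|L_2u-\frac1n\sum_i\tilde\Sigma_iu\Big\|^2+\frac{C\log(ep)\|u\|^2}{n^2}\sum_i\varrho_i^4 .
\]
The $\tilde\Sigma_i$ are independent. By \eqref{eq:bias}, the average of this bound over $\omega$ is at most $C\{\|u\|^4+\log(ep)\|u\|^2\}/n$. Together with \eqref{eq:between}, this shows that $\cT(A+W)$ and $\cT(A+Z)$ agree within the claimed error.

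\emph{Step 4: replacing $A$.} Write $Z$ as a sum of $np$ independent $N(0,L_2/(np))$ vectors. Apply Lemma \ref{lem:small} to $L^{-1/2}(A+Z)$, with parameter $L^{1/2}u$. Since $\|r_im_i\|\le C\varrho_i$, its first two conditions hold with $\kappa=C/n$. As in Step 3, the tilted covariance of $r_im_i$ is $L_1+O(\|d\|+1/n)$. So we may take $\varsigma=C(\|d\|+1/n)\|u\|$. Thus $\cT(A+Z)$ agrees with $\{N(L^{1/2}u,I)\}$ within $C(\|u\|+\|u\|^2)/\sqrt n$. The last family is an invertible affine image of the one in the statement.
\end{proof}

The next lemma is a version of the classical construction of estimators from local metric entropy; see \citet{birge1983}.

\begin{lemma}\label{lem:pilot}
Let $\Theta$ be a bounded subset of a union of $\binom ps$ linear subspaces of dimension at most $s$. Let $\{P_\theta:\theta\in\Theta\}$ be equivalent probability measures. Suppose that $\Lambda(\theta')=dP_{\theta'}/dP_\theta$ satisfies, for all $\theta,\theta'\in\Theta$,
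\[
\E_\theta\sqrt{\Lambda(\theta')}\le e^{-c_0\|\theta-\theta'\|^2},\qquad\|\log\Lambda(\theta')\|_{L^2(P_\theta)}\le C_0(1+\|\theta-\theta'\|^2).
\]
Then some estimator with finitely many values in $\Theta$ satisfies $\sup_\theta\E_\theta\|\check\theta-\theta\|^2\le Csl$, where $C$ depends only on $c_0$ and $C_0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Put $D=sl$, and let $\mathcal N$ be a maximal $\sqrt D$-separated subset of $\Theta$. A ball of radius $k\sqrt D$ contains at most $\binom ps(2k+1)^s\le\{e(2k+1)\}^D$ of its points. Let $\check\theta$ maximize the likelihood over $\mathcal N$, and let $\theta^\circ\in\mathcal N$ be within $\sqrt D$ of $\theta$.

By Markov's inequality, the event $\{\Lambda(\theta^\circ)<e^{-c_0j^2D}\}$ has probability at most $C/j^4$. Off this event, $\|\check\theta-\theta\|\ge j\sqrt D$ forces $\Lambda(\theta')\ge e^{-c_0j^2D}$ for some $\theta'\in\mathcal N$ at distance at least $j\sqrt D$ from $\theta$. For integers $j\ge C$, this has probability at most
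\[
\sum_{k\ge j}\{e(2k+3)\}^De^{c_0j^2D/2-c_0k^2D}\le Ce^{-c_0j^2/4}.
\]
Summing the tail bounds proves the lemma.
\end{proof}

For non-random designs, the pilot must also be accurate in the $\ell_4$ norm.

\begin{lemma}\label{lem:pilot4}
Assume (C.1) and (C.2), and suppose that $\kappa=\kappa(X)$ satisfies $0<\kappa l\le1$. Let $I_1,I_2$ be disjoint sets of rows with $X_{I_k}^\top X_{I_k}\succeq X^\top X/8$. Then there is an estimator $\check\bb$, based on these rows and with countably many values in $\cB$, such that $d=X(\bb-\check\bb)$ satisfies
\[
\sup_{\bb\in\cB}\E\min\{1,\sqrt\kappa\,\|d\|+\|d\|_4^2\}\le C\sqrt{s\kappa}\,l .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:pilot4}]
Write $\eta=X\bb$. On $[-B,B]$, the squared Hellinger distance between $f_a$ and $f_{a'}$ is at least $c(a-a')^2$. The mean and variance of their log-likelihood ratio are $O((a-a')^2)$. So Lemma \ref{lem:pilot}, applied to the rows $I_1$ with $\Theta=X\cB$, gives $\eta^1\in X\cB$ with $\E\|\eta^1-\eta\|^2\le Csl$.

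Let the columns of $U$ be an orthonormal basis of the column space of $X$. The squared norms $\kappa_i$ of its rows satisfy $\kappa_i\le\kappa$ and $\sum_i\kappa_i\le p$. Let $\Pi$ be the coordinate projection onto $I_2$, and put
\[
\Omega=\diag\{\mu'(\eta^1_i)\},\qquad A=U(U^\top\Pi\Omega U)^{-1}U^\top\Pi .
\]
Then $A\Omega$ is the identity on the column space of $X$. Moreover, $\|A\|\le C$, $|A_{ij}|\le C\kappa$, and the $i$th row of $A$ has norm at most $C\sqrt{\kappa_i}$. By the Riesz--Thorin theorem, $A$ has norm at most $C\sqrt\kappa$ from $\ell_{4/3}$ to $\ell_4$.

Let $t=K\sqrt{\kappa l}$, with a large constant $K$. For $\eta'\in X\cB$, define $\zeta(\eta')=A\{y-\mu(\eta')\}$, with $\mu$ applied coordinatewise, and
\[
Q(\eta')=t^2\|\eta'-\eta^1\|^2+\sum_{i=1}^n(|\zeta_i(\eta')|-t)_+^4 .
\]
Choose $\check\bb$ from a countable dense subset of $\cB$ so that $\check\eta=X\check\bb$ satisfies $Q(\check\eta)\le\inf Q+\kappa$. Then $Q(\check\eta)\le\bar Q:=Q(\eta)+\kappa$.

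The centered responses are uniformly sub-exponential. Given $\eta^1$, Bernstein's inequality yields
\[
\PP(|\zeta_i(\eta)|>t)\le2\exp\{-c\min(t^2,t)/\kappa\}\le2e^{-2l},
\]
where we used $\kappa l\le1$. Also $\E\zeta_i(\eta)^8\le C\kappa_i^4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Q}
\E\bar Q\le Ct^2sl+Ce^{-l}\sum_i\kappa_i^2+\kappa\le Cs\kappa l^2 .
\end{equation}

By the mean value theorem, $\zeta(\check\eta)-\zeta(\eta)=d+A(q\circ d)$, where $\circ$ is the entrywise product and $|q_i|\le C(|\eta_i-\eta_i^1|+|\check\eta_i-\eta_i^1|)$. The definition of $Q$ gives $t(\|q\|+\|d\|)\le C\bar Q^{1/2}$. So H\"older's inequality yields
\[
\|A(q\circ d)\|_4\le C\sqrt\kappa\,\|q\|\,\|d\|_4\le C\bar Q^{1/2}\|d\|_4 .
\]
For each $i$,
\[
|d_i|\le\min(|d_i|,2t)+(|\zeta_i(\eta)|-t)_++(|\zeta_i(\check\eta)|-t)_++|\{A(q\circ d)\}_i| .
\]
Since $\sum_i\min(|d_i|,2t)^4\le4t^2\|d\|^2\le C\bar Q$, we get $\|d\|_4\le C\bar Q^{1/4}+C\bar Q^{1/2}\|d\|_4$. If $\bar Q$ is below a small constant, the last term can be absorbed. In all cases, therefore, $\min\{1,\sqrt\kappa\|d\|+\|d\|_4^2\}\le C\bar Q^{1/2}$. Now apply \eqref{eq:Q}.
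\end{proof}

\begin{lemma}\label{lem:glue}
Let $\cE^1,\cE^2,\cG^1,\cG^2$ be experiments indexed by $\cB$. Suppose that, for each $\bb^0\in\cB$ and $k=1,2$, the experiments $\cE^k$ and $\cG^k$ agree within $\varepsilon(\bb^0,\cdot)$. Suppose that each of $\cE^1$ and $\cG^2$ admits an estimator with countably many values in $\cB$ and $\sup_{\bb}\E\min\{1,\varepsilon(\check\bb,\bb)\}\le\varepsilon_0$. Then $\Delta(\cE^1\otimes\cE^2,\cG^1\otimes\cG^2)\le2\varepsilon_0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:glue}]
Compute $\check\bb$ from the first factor, keep that factor, and apply the kernels for $\bb^0=\check\bb$ to the second. By independence, $\Delta(\cE^1\otimes\cE^2,\cE^1\otimes\cG^2)\le\varepsilon_0$. Computing $\check\bb$ from $\cG^2$ gives in the same way $\Delta(\cE^1\otimes\cG^2,\cG^1\otimes\cG^2)\le\varepsilon_0$.
\end{proof}

\begin{lemma}\label{lem:block}
Assume (C.1), with a non-Gaussian response family. There are $\eta_0\in(-B,B)$, an integer $M_0\ge2$ and a constant $\delta_0>0$ with the following property. Let $M\ge M_0$ and $\tau=\sqrt{2\log M}$, and let $m$ satisfy $\delta:=\tau^2/\sqrt m\le\delta_0$. Then $\Gamma(\eta_1)=\Gamma(\eta_0)+\tau/\sqrt m$ has a solution $\eta_1\le B$.

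Consider $M$ groups of $m$ observations. One uniformly chosen group has linear predictor $\eta_1$ and the others have $\eta_0$. Let $\pi_E$ and $\pi_G$ be the largest probabilities of identifying this group in the GLM and in \eqref{eq:gauss}. Then both lie in $[1/4,3/4]$, and $|\pi_E-\pi_G|\ge c\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:block}]
The function $b$ is analytic and not quadratic. So we can choose $\eta_0\in(-B,B)$ at which the skewness $\chi$ of the response is non-zero. It suffices to prove that
\[
\pi_G\to\tfrac12\qquad\text{and}\qquad(\pi_E-\pi_G)/\delta\to\chi\,\Phi'(0)/12
\]
along every sequence with $M\to\infty$ and $\delta\to0$. Along such a sequence, $m^{-1/2}$, $\tau/\sqrt m$ and $\tau^3/m$ are all $o(\delta)$.

In both models the best rule picks a group with the largest sum. Standardize the sums by their mean and variance under $\eta_0$. Let $T$ be the maximum of $M-1$ independent standard normal variables. Then $\pi_G=\E\Phi(\tau-T)$. Also $T-\tau\to0$ in $L^2$, so $\pi_G\to1/2$.

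Let $F_m$ be the distribution function of a standardized null sum in the GLM. Cram\'er's theorem \citep[Chapter VIII]{petrov1975} gives, for $0\le x\le2m^{1/4}$,
\[
\log\frac{1-F_m(x)}{1-\Phi(x)}=\frac{\chi x^3}{6\sqrt m}+O\Big(\frac{x^4}m+\frac{1+x}{\sqrt m}\Big).
\]
The same holds for the left tail with $-\chi$ in place of $\chi$. The normal hazard rate is $x+O(1/(1+x))$ and is of order $1+x$ on $[0,\infty)$. Inverting, we get
\[
F_m^{-1}(\Phi(x))=x+\frac{\chi x^2}{6\sqrt m}+O\Big(\frac{|x|^3}m+\frac1{\sqrt m}\Big),\qquad|x|\le m^{1/4}.
\]
The largest null sum has the law of $F_m^{-1}(\Phi(T))$. Moreover, $\PP(|T|>m^{1/4})\le Me^{-\sqrt m/2}=o(\delta)$.

For the distinguished group, put $a=\sqrt{b''(h(\eta_0))}\,\{h(\eta_1)-h(\eta_0)\}$. Taylor's formula gives $\tau/\sqrt m=a+\chi a^2/4+O(a^3)$. The standardized sum therefore has mean
\[
\sqrt m\,\{a+\chi a^2/2+O(a^3)\}=\tau+\chi\delta/4+o(\delta)
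\]
and variance $1+O(\tau/\sqrt m)$. By the Berry--Esseen theorem, its distribution function is uniformly within $o(\delta)$ of that of $N(\tau+\chi\delta/4,1)$. In particular, ties have probability $o(\delta)$. Hence
\[
\pi_E=\E\,\Phi\Big(\tau-T+\frac{\chi\delta}4-\frac{\chi\delta}6\,\frac{T^2}{\tau^2}\Big)+o(\delta)=\pi_G+\frac{\chi\,\Phi'(0)}{12}\,\delta+o(\delta).\qedhere
\]
\end{proof}

\section{Proofs of Main Results}\label{app:B}

\subsection{Proof of Theorem \ref{thm:fail}}
Fix $\sigma\ge1$. Suppose that, along a subsequence, some kernels carry $\cE_X$ to $\cG_X^\sigma$ with error $o(1)$. Work under $\bb=0$. Let $e$ be the vector of Pearson residuals at $0$, and let $z$ be the output of the kernel. Couple $z$ with $g\sim N(0,I_n)$ so that $\PP(z\ne\sigma g)\to0$.

Let $X_j$ be a column of $X_0$, and put $W_j=X_j^\top e/\sqrt n$ and $Z_j=X_j^\top g/\sqrt n$. For $0<t\le1$, consider the parameter whose only non-zero entry is $\beta_j=t/\sqrt n$. It belongs to $\cB$ for large $n$. Let $\Lambda_j(e)$ and $\Lambda_j'(g)$ be its likelihood ratios against $0$ in the two experiments.

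We have $\Lambda_j=\prod_i(1+k_i)$, where the $k_i$ are independent, centered, and equal to $tw(0)x_{ij}e_i/\sqrt n+O_{L^2}(t^2x_{ij}^2/n)$. Also
\[
\E\Big(\Lambda_j-1-\sum_ik_i\Big)^2=\prod_i(1+\E k_i^2)-1-\sum_i\E k_i^2\le Ct^4 .
\]
The same argument applies to $\Lambda_j'$. Using \eqref{eq:wide}, we obtain
\[
\Lambda_j=1+tw(0)W_j+O_{L^2}(t^2),\qquad\Lambda_j'=1+tw(0)Z_j/\sigma+O_{L^2}(t^2).
\]
By the assumption on the kernels and the coupling, $\E\Lambda_jf(g)=\E\Lambda_j'f(g)+o(1)$, uniformly in $j$ and in $|f|\le1$. Hence
\[
\E|\E(W_j\mid g)-Z_j/\sigma|\le Ct+o(1)/t .
\]
As $t$ is arbitrary, the left side tends to zero uniformly in $j$. The fourth moments of $W_j$ and $Z_j$ are bounded, so the convergence also holds in $L^2$.

Put $v=\E(e\mid g)-g/\sigma$. Averaging over the columns of $X_0$ gives
\[
\frac{c_0}n\,\E\|v\|^2\le\frac1{mn}\,\E\|X_0^\top v\|^2\to0 .
\]
If $\sigma=1$, then $n^{-1}\E\|e-g\|^2=-2n^{-1}\E v^\top g\to0$. This is impossible, because each $e_i$ has the same fixed non-Gaussian law. This proves (a). If $|e_i|\le C$, then $|v_i|\ge(|g_i|/\sigma-C)_+$, which is again a contradiction. This proves (b). \qed

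\subsection{Proof of Theorem \ref{thm:fixed}}
(a) Write $\kappa=\kappa(X)$. We may suppose that $s\kappa l^2$ is positive and below a small constant. Then $\kappa l\le1$ and $\kappa\log(ep)$ is small.

Assign the rows independently and uniformly to four sets $I_1,\dots,I_4$. By the matrix Chernoff inequality \citep{tropp2012}, each of the relations $X_{I_k}^\top X_{I_k}\succeq X^\top X/8$ fails with probability at most $pe^{-1/(32\kappa)}<1/4$. Fix a partition for which all four hold.

The halves $I_1\cup I_2$ and $I_3\cup I_4$ have maximal leverage at most $4\kappa$. By Lemma \ref{lem:localfixed} and Remark \ref{rem:self}, the GLM and \eqref{eq:gauss} are close to the same linear model on each half. So they agree there within $C(\sqrt\kappa\|d\|+\|d\|_4^2)$, where $d=X(\bb-\bb^0)$. Lemma \ref{lem:pilot4} provides a pilot from either half in either model. Lemma \ref{lem:glue} completes the proof.

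(b) First let $m=\lfloor n/p\rfloor$ be at least a large constant $m_0$. Divide the observations into $p-1$ groups of size $m$ and one remaining group. Let $X$ consist of an intercept and the indicators of the first $p-1$ groups. Then $\kappa(X)\le1/m\le2p/n$. With the constants of Lemma \ref{lem:block}, put
\[
N=\min\Big\{s-1,\Big\lfloor\frac{p-1}{M_0}\Big\rfloor\Big\},\qquad M=\min\Big\{\Big\lfloor\frac{p-1}N\Big\rfloor,\big\lfloor e^{\delta_0\sqrt m/2}\big\rfloor\Big\}.
\]
Then $N\ge cs$ and $M\ge M_0$. The number $\delta=2\log M/\sqrt m$ satisfies $c\min(1,l/\sqrt m)\le\delta\le\delta_0$.

Form $N$ disjoint blocks of $M$ groups. Independently in each block, give one uniformly chosen group the linear predictor $\eta_1$. Give all other groups the linear predictor $\eta_0$. This defines a prior on $\cB$. The task is to identify the distinguished group in more than $k$ of the blocks.

Given the data and any decision, the successes in different blocks are independent. Each success probability is largest at the posterior mode. So the optimal probability of completing the task is $\PP\{\mathrm{Bin}(N,\pi)>k\}$, with $\pi=\pi_E$ in the GLM and $\pi=\pi_G$ in \eqref{eq:gauss}. These two probabilities differ by at most $\Delta(\cE_X,\cG_X)$.

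Take $k=\lfloor(N-1)\pi_G\rfloor$. The derivative of the binomial tail in $\pi$ is $N\,\PP\{\mathrm{Bin}(N-1,\pi)=k\}$. By Stirling's formula, it is at least $c\sqrt N$ for $\pi\in[1/4,3/4]$ within $N^{-1/2}$ of $\pi_G$. Lemma \ref{lem:block} now gives
\[
\Delta(\cE_X,\cG_X)\ge c\min(1,\sqrt N\delta)\ge c\min(1,\sqrt{sp/n}\,l).
\]

If $\lfloor n/p\rfloor<m_0$, use this construction with $\lfloor n/m_0\rfloor$ columns and sparsity $2$, and fill the other columns with zeros. This gives $\Delta\ge c$. \qed

\subsection{Proof of Theorem \ref{thm:random}}
(a) We check the conditions of Lemma \ref{lem:pilot} for $N$ observations, with $\theta=\sqrt N\Sigma^{1/2}\bb$. Let $\bb,\bb'\in\cB$ and $a=\|\Sigma^{1/2}(\bb-\bb')\|\le2B$. By Chebyshev's inequality and Lemma \ref{lem:lc}(i), with probability at least $1/2$ we have
\[
|\bx^\top\bb|\le4B,\qquad|\bx^\top\bb'|\le4B,\qquad|\bx^\top(\bb-\bb')|\ge ca .
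\]
So the squared Hellinger distance for one observation is at least $ca^2$. This gives the first condition. By Taylor's formula and (D.2), the log-likelihood ratio of one observation has mean $O(a^2)$ and second moment $O(a^2)$. This gives the second. Hence there is a pilot with
\begin{equation}\label{eq:pilotrandom}
\E\|\Sigma^{1/2}(\check\bb-\bb)\|^2\le Csl/N .
\end{equation}

Split the sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. By Remark \ref{rem:self}, both \eqref{eq:pilotrandom} and Lemma \ref{lem:localrandom} apply to the two models, which share the matrix $L(\bb^0)$. Lemma \ref{lem:glue} gives
\[
\Delta(\cE_n,\cG_n)\le C\{\sqrt{sl\log(ep)}+sl\}/\sqrt n\le Csl/\sqrt n .
\]

(b) Let $\vartheta_0\in(0,1)$ be a small constant, and put
\[
\vartheta=\vartheta_0\min\Big\{1,\frac{s\log p}{\sqrt n}\Big\},\qquad\rho^2=\frac{\vartheta}{\sqrt n},\qquad s_0=\min\Big\{s,\Big\lceil\frac{\sqrt n}{\log p}\Big\rceil\Big\}.
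\]
For large $n$,
\begin{equation}\label{eq:s0}
n\rho^2/s_0\le\vartheta_0\log p,\qquad s_0^2\le n\vartheta^2/\vartheta_0^2 .
\end{equation}
Let the prior $\Pi$ choose a uniform support $S$ of size $s_0$ and independent symmetric values $\pm\rho/\sqrt{s_0}$ on it. Put $\psi_1=\psi(0,y)$ and $\psi_2=\psi(0,y)^2+\psi'(0,y)$. All $L^2$ norms and inner products below are under $\bb=0$, where $\bx$ and $y$ are independent. We show that, in any GLM satisfying (C.1), (D.1) and (D.2),
\begin{equation}\label{eq:mixture}
\TV\Big(P_0,\int P_{\bb}\,d\Pi\Big)=\frac{\|\psi_2\|_{L^2}}{\sqrt{8\pi}}\,\vartheta+O(\vartheta^2)+o(\vartheta).
\end{equation}
The constant in $O(\vartheta^2)$ does not depend on $\vartheta_0$. The $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in $s$, $p$ and the covariate law.

This suffices. The two sides of \eqref{eq:curv} are the values of $\|\psi_2\|_{L^2}^2$ in the GLM and in \eqref{eq:gauss}. The left side of \eqref{eq:mixture} differs between the two experiments by at most $2\Delta(\cE_n,\cG_n)$. So $\Delta(\cE_n,\cG_n)\ge c\vartheta$ when $\vartheta_0$ is small and $n$ is large.

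\emph{Bounded likelihood ratios.} Write $a=\bx^\top\bb$. Let $k_{\bb}$ be the function
\[
(a\psi_1+a^2\psi_2/2)\,1\{|a|(1+|y|)\le\sqrt\rho\}
\]
minus its mean. Then $|k_{\bb}|\le1/2$ for large $n$. The variables $a/\rho$ and $y$ are moderate, so the truncation and centering have an effect $o(\rho^2)$ in every $L^q$. The map $\eta\mapsto\sqrt{f_\eta}$ is twice continuously differentiable in $L^2$. With (D.2), this shows that both $\sqrt{1+k_{\bb}}$ and $\sqrt{f_a/f_0}$ equal
\[
1+a\psi_1/2+a^2(\psi_2/4-\psi_1^2/8)+o_{L^2}(\rho^2).
\]
At a cost $o(\sqrt n\rho^2)=o(\vartheta)$, we may therefore replace the likelihood ratio of the mixture by
\[
\bar\Lambda=\int\prod_{i=1}^n\{1+k_{\bb}(\bx_i,y_i)\}\,d\Pi(\bb).
\]

\emph{The second moment.} Write $k_{\bb}=\psi_1\bx^\top\bb+r_{\bb}$, where $\|r_{\bb}\|_{L^2}\le C\rho^2$. Put $v_{\bb}=\E(\psi_1r_{\bb}\bx)$, so that $\|v_{\bb}\|\le C\rho^2$. Put $\bar k=\int k_{\bb}\,d\Pi=\int r_{\bb}\,d\Pi$. For independent $\bb,\bb'$ drawn from $\Pi$,
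\[
\E\bar\Lambda^2=\E_\Pi(1+\langle k_{\bb},k_{\bb'}\rangle)^n\le\E_\Pi e^{Y_1+Y_2},
\]
where
\[
Y_1=n\{w(0)^2\bb^\top\bb'+\bb^\top v_{\bb'}+v_{\bb}^\top\bb'\},\qquad Y_2=n\langle r_{\bb},r_{\bb'}\rangle .
\]
We have $|Y_2|\le C\vartheta^2$ and $\E_\Pi Y_2=n\|\bar k\|_{L^2}^2$. Hence $\E_\Pi(e^{Y_2}-1)=n\|\bar k\|_{L^2}^2+O(\vartheta^4)$.

Next consider $Y_1$. The overlap of the two supports is hypergeometric, so it is dominated in convex order by $\mathrm{Bin}(s_0,s_0/p)$. By \eqref{eq:s0},
\[
\E_\Pi\exp\{6nw(0)^2\bb^\top\bb'\}\le(1+s_0p^{C\vartheta_0-1})^{s_0}.
\]
For a fixed $v\neq 0$ with $\|v\|\le C\rho^2$, average first over the signs. Using \eqref{eq:s0}, $n\rho^4\le1$ and convexity, we get
\[
\E_\Pi e^{6n\bb^\top v}\le\E_\Pi\exp\big(C\vartheta_0\log p\,\|v_S\|^2/\|v\|^2\big)\le1+s_0p^{C\vartheta_0-1}.
\]
Choose $\vartheta_0$ so that $(1+\epsilon)(1-C\vartheta_0)>1$. Then $s_0^2p^{C\vartheta_0-1}=o(\vartheta^2)$ by \eqref{eq:s0}. H\"older's inequality gives $\E_\Pi e^{2Y_1}\le1+o(\vartheta^2)$. Since $\E_\Pi Y_1=0$, it follows that $\E_\Pi e^{Y_1}=1+o(\vartheta^2)$ and $\E_\Pi(e^{Y_1}-1)^2=o(1)$. The identity
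\[
e^{Y_1+Y_2}=e^{Y_1}+(e^{Y_2}-1)+(e^{Y_1}-1)(e^{Y_2}-1)
\]
now yields
\begin{equation}\label{eq:proj}
\E\Big\{\bar\Lambda-1-\sum_i\bar k(\bx_i,y_i)\Big\}^2=\E\bar\Lambda^2-1-n\|\bar k\|_{L^2}^2\le O(\vartheta^4)+o(\vartheta^2).
\end{equation}

\emph{Conclusion.} We have $\bar k=\frac12\rho^2\psi_2\|\bx\|^2/p+o_{L^2}(\rho^2)$. By Lemma \ref{lem:lc}(ii), $\Var(\|\bx\|^2/p)\le C\log(ep)/p\to0$. So \eqref{eq:proj} gives, in $L^2$,
\[
\bar\Lambda-1=\frac{\vartheta}{2\sqrt n}\sum_i\psi_2(y_i)+O(\vartheta^2)+o(\vartheta).
\]
The total variation distance is $\frac12\E|\bar\Lambda-1|$. The central limit theorem and uniform integrability give \eqref{eq:mixture}. \qed

\subsection{Proof of Theorem \ref{thm:boot}}
Take the pilot of \eqref{eq:pilotrandom} with $N=\lceil\gamma n\rceil$. Let $\bar\bb$ be the output of the kernel of Lemma \ref{lem:localrandom}, applied to the remaining observations with $\bb^0=\check\bb$. Denote its conditional total variation error by $\varepsilon(\check\bb)$. Here $\E\|u\|^2\le Csl/\gamma$, so $\E\varepsilon(\check\bb)\le Csl/(\gamma\sqrt n)$. This is the first bound.

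For the second, condition on $\check\bb$ and suppose that all non-zero $|\beta_j|$ exceed $2a_n$. For $\xi\sim N(0,F^{-1})$, let $U(\xi)$ minimize
\[
\tfrac12(t-\xi)^\top F(t-\xi)+\lambda\sum_{\beta_j\ne0}t_j\operatorname{sgn}(\beta_j)+\lambda\sum_{\beta_j=0}|t_j|
\]
over $t\in\R^p$. The optimality conditions give $U=\xi-\lambda F^{-1}v$ with $\|v\|_\infty\le1$. A Gaussian union bound shows that $\|U\|_\infty\le a_n$ with probability at least $1-1/n$.

Call a vector $\bb^\circ$ \emph{admissible} if it has the same signs as $\bb$ and its non-zero entries exceed $a_n$ in absolute value. If $\bb^\circ$ is admissible and $\|U\|_\infty\le a_n$, then $\bb^\circ+U$ satisfies the optimality conditions of \eqref{eq:lasso} with input $\bb^\circ+\xi$. So the Lasso error around $\bb^\circ$ equals $U$.

Taking $\bb^\circ=\bb$ shows that the conditional law of $\hat\bb-\bb$ is within $\varepsilon(\check\bb)+1/n$ of the law of $U$. It also shows that $\|\hat\bb-\bb\|_\infty\le a_n$ with conditional probability at least $1-\varepsilon(\check\bb)-1/n$. On that event $\tilde\bb$ is admissible. Taking $\bb^\circ=\tilde\bb$ then shows that the Bootstrap law of $\hat\bb^*-\tilde\bb$ is within $1/n$ of the law of $U$. The triangle inequality and an average over $\check\bb$ finish the proof. \qed

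\end{document}
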